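# Asymptotically optimal uniform price auctions with quantity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much surplus must be lost if all bidders pay the same price per unit? We answer this question, to leading order, for many asymmetric bidders with independent private values and step demands whose step lengths are bounded and publicly known. We assume regular value densities, a supply proportional to the market, and no common divisor of the frequent step lengths. We find the bids near the competitive price, and the surplus loss, in every equilibrium of the uniform price auction without overbidding or abstention. A small reserve price is used when bidders submit several bids. With one bid per step, the auction attains the least loss, to leading order, among all Bayesian incentive compatible and ex post individually rational mechanisms with a single nonnegative price. In particular, the single-bid auction is asymptotically optimal for flat demands, and allowing a separate bid for each unit raises the leading term of the loss by at least a third.

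Keywords: uniform price, demand reduction, capacity constraint, bidding language, large market

JEL Classification: C72; D44; D47; D82

## 1 Introduction

We study the efficiency cost of charging a uniform price to many asymmetric bidders with quantity constraints. Electricity, emission permits and government securities are commonly traded at one price per unit. Large bidders in these markets shade their bids more than small bidders, so some units go to the wrong bidders. The Vickrey auction corrects this, but it charges different bidders different unit prices. A designer who must keep a single price needs to know how much of the inefficiency better rules could remove, and which rules would remove it.

Our starting point is Yoon (2024). His bidders have flat demands up to unequal quantity constraints, and each submits a single bid for her whole demand. He constructs an equilibrium under complete information and shows that demand reduction survives the single-bid rule. We show that, in large markets with independent private values, this rule is nevertheless the most efficient way to charge a uniform price, to leading order. We also cover decreasing marginal values and multiple bids, which he leaves open, although our description of equilibrium is asymptotic.

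We assume throughout that demands are step functions whose step lengths are bounded and public, that the private step heights have Lipschitz densities bounded above and below, that supply grows in proportion to the market, and that the frequent step lengths have no common divisor. We obtain three results.

The first concerns bids. Divide each step into blocks, and let bidders submit one bid per block. We use a small positive reserve price, which can be dropped under the single-bid rule. Consider any equilibrium, possibly mixed and asymmetric, in which bidders bid for all units worth the reserve price and never bid above value. Near the competitive price, the bid for units $k,\dots,k'$ is shaded by $(k+k')/(2\Lambda)$, up to an error of smaller order. Here $\Lambda$ is the absolute slope of expected demand. The second result is that the expected surplus loss is, to leading order, the variance of the midpoints $(k+k')/2$ divided by $2\Lambda$.

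The third and main result is that the loss with one bid per step cannot be improved upon. No Bayesian incentive compatible and ex post individually rational mechanism with a single nonnegative price has a smaller leading term. This is so even if the mechanism knows the value distributions, randomizes, withholds supply, favors some bidders, and sets a price that does not clear the market. Moreover, any mechanism that attains the bound allocates the good asymptotically as the auction does.

Demand reduction under private information has been studied by Noussair (1995), Engelbrecht-Wiggans and Kahn (1998) and Ausubel *et al.* (2014). The last paper proves that the standard uniform price auction is generically inefficient. Our lower bound applies to all uniform price mechanisms in the class just described, and it gives the exact leading term. Yoon (2024) also proposes an ascending auction for private values and describes its strategies as dominant. We do not use that claim, which needs qualification: with three units and two bidders who each want two, the final price is zero whoever leaves first, so the bidder who is supposed to leave first gains a unit by waiting.

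Swinkels (2001) proves that large private value auctions are asymptotically efficient. Rustichini *et al.* (1994) obtain a relative loss of order $n^{-2}$ for symmetric equilibria of double auctions with single-unit traders, and Satterthwaite *et al.* (2020) derive asymptotic bid formulas for such traders. Cripps and Swinkels (2006) allow asymmetric multi-unit traders and obtain the order $n^{-2+\alpha}$ for every $\alpha>0$. Rates of convergence cannot rank the formats considered here, because their losses typically have the same order.

The comparison of a market institution with the best mechanism follows Gresik and Satterthwaite (1989) and Satterthwaite and Williams (2002). Tatur (2001) finds the exact leading constant for budget-balanced trade, and Andreyanov and Sadzik (2021) relate the loss of ex post incentive compatible exchange to price impact. The obstacle in those papers is the budget constraint of a two-sided market. Our market is one-sided and the Vickrey auction is efficient without a deficit, so the whole loss is due to the uniform price.

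Section 2 explains the results informally for flat demands. Section 3 gives the model and the results, and Section 4 concludes. The lemmas are proved in the Appendix.

## 2 The flat-demand case

This section is informal. Its formulas are special cases of Propositions 1–3.

Suppose that bidder $i$ values each of $q_i$ units at $v_i$, which has density $f_i$. Let $p^*$ equate expected demand with supply, and let $\Lambda=\sum_i q_if_i(p^*)$. Near $p^*$, successive unit bids are on average $1/\Lambda$ apart.

Let $\psi$ be the density of the price near bidder $i$'s single bid $b$. Raising the bid by $db$ gains her about $q_i(v_i-b)\psi\,db$. For each $k=1,\dots,q_i$, she sets the price and wins $k$ units with probability about $\psi/\Lambda$. The increase therefore costs her about $(1+\dots+q_i)\psi\,db/\Lambda$. This suggests
$$v_i-b\approx\frac{q_i+1}{2\Lambda}.$$

Only differences in shading cause misallocation. Give $q_i$ the weight $q_if_i(p^*)/\Lambda$. Adding up the deadweight triangles gives the loss
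$$\frac{\operatorname{Var}(q)}{8\Lambda}.$$
If each unit has its own bid, the $k$th bid is shaded by $k/\Lambda$, and the loss becomes
$$\frac{\operatorname{Var}(q)}{8\Lambda}+\frac{E(q^2-1)}{24\Lambda}.$$

Why can no other uniform price mechanism remove the first term? An efficient mechanism must give each bidder her expected Vickrey payoff. Relative to the competitive price, this means a discount per unit that grows with her size. A uniform price gives all winners the same discount, so the discount would have to be correlated with the identity of the winners. But the discount is small on average, and it can rarely be much below zero without driving away bidders who ought to win. Such a variable cannot be appreciably correlated with many independent types. The mechanism must then distort the allocation, and the cheapest distortion is the one produced by the auction.

## 3 The main characterization

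There are $m$ units of a good and $n$ risk-neutral bidders. Bidder $i$ has an integer quantity constraint $q_i\ge1$ and marginal values $1\ge v_{i1}\ge\dots\ge v_{iq_i}\ge0$. We call the pair $(i,k)$ a *unit*. The set $\{1,\dots,q_i\}$ is partitioned into intervals, called *steps*, on which the marginal value is constant. Flat demand is the case of one step. Strictly decreasing marginal values are the case in which every step has length one.

The family $\mathcal S$ of steps and the value distributions are common knowledge. Values are private and independent across bidders. Fix an integer $K\ge2$ and assume the following.

**A1.** $q_i\le K$. The vector of bidder $i$'s step values has a density $f_i$ on the set of nonincreasing vectors with entries in $[0,1]$. This density is $K$-Lipschitz and lies between $1/K$ and $K$.

**A2.** $1/K\le m/\sum_iq_i\le1-1/K$.

**A3.** The step lengths that occur for at least $n/K$ bidders have greatest common divisor one.

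All statements are for sufficiently large $n$. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants and all error terms are uniform over markets satisfying A1–A3, equilibria and mechanisms. A quantity is *negligible* if it is $O(e^{-cn^{1/3}})$. We ignore null sets of types and bids.

Let $f_{ik}$ be the density of $v_{ik}$. By A1 it is Lipschitz, at most $K$, and bounded away from zero on compact subsets of $(0,1)$. Let $D_i(t)=\#\{k:v_{ik}>t\}$ and $D=\sum_iD_i$. A subscript such as $-i$ indicates that a bidder is omitted from a sum. Define $V(z)$ by $ED(V(z))=m-z$, and put
$$p^*=V(0),\qquad f^*_{ik}=f_{ik}(p^*),\qquad \Lambda=\sum_{i,k}f^*_{ik},\qquad I=[V(-n^{2/3}),V(n^{2/3})].$$
Then $K^{-2}\le p^*\le1-K^{-2}$ and $cn\le\Lambda\le Cn$. Also, $V'(z)=(1+o(1))/\Lambda$ for $z=o(n)$. By Hoeffding's inequality, the $m$th highest marginal value lies in $I$ except with negligible probability.

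Let $\mathcal B$ be a partition of the steps into intervals, called *blocks*. Let $\mu_{ik}$ be the midpoint of the block containing $(i,k)$. Define
$$\bar\mu=\sum_{i,k}\frac{f^*_{ik}}{\Lambda}\,\mu_{ik}=\sum_{i,k}\frac{f^*_{ik}}{\Lambda}\,k,\qquad \sigma^2(\mathcal B)=\sum_{i,k}\frac{f^*_{ik}}{\Lambda}(\mu_{ik}-\bar\mu)^2 .$$

If bidder $i$ receives the quantity $x_i$, write $x_{ik}=\min\{1,(x_i-k+1)^+\}$. Let $x^*$ be the efficient allocation. The *loss* of an allocation rule $x$ is
$$L(x)=E\sum_{i,k}(x^*_{ik}-x_{ik})v_{ik}.$$

### *3.1 Equilibrium bids*

In the *$\mathcal B$-auction*, a bidder submits one bid for each block, and $b_{ik}$ denotes the resulting bid for unit $(i,k)$. Bids must be nonincreasing in $k$ and at least the reserve price $\rho$. A bidder may omit any number of final blocks. The $m$ highest unit bids win, with ties going to the bidder with the lower index. The price is the lowest winning bid, or $\rho$ if fewer than $m$ units are bid for.

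We fix $0<\rho<K^{-2}$, and constants may depend on $\rho$. If every bidder has only one block, we also allow $\rho=0$. That case is the auction of Yoon (2024).

Let $\beta_k$ be the $(m-k+1)$th highest unit bid of bidder $i$'s rivals, or $\rho$ if there is no such bid. If she wins $x\ge1$ units, the price is $\min\{b_{ix},\beta_{x+1}\}$. By telescoping, her payoff is
$$\sum_k\Big[\mathbf 1\{(i,k)\text{ wins}\}(v_{ik}-\beta_k)-k\big(\min\{b_{ik},\beta_{k+1}\}-\beta_k\big)^+\Big],\tag{1}$$
where the sum is over the units she bids for. The $k$th term depends on her bids only through $b_{ik}$.

A bid vector is *admissible* if it covers exactly the units with $v_{ik}\ge\rho$ and never exceeds value. By (1), for every bid vector there is an admissible one that does at least as well against all rival bids. An *equilibrium* is a Bayesian Nash equilibrium in admissible bids. It may be mixed and asymmetric.

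**Lemma 1.** *The $\mathcal B$-auction has an equilibrium.*

Proof: See Appendix. *Q.E.D.*

Fix an equilibrium. Its bid distributions might have atoms or gaps, so we measure bids in quantities. Let $\omega_1,\dots,\omega_n$ be independent and uniform on $[0,1]$. The *rank* of a unit $(i,k)$ with bid $b$ is
$$Z_{ik}=m-\sum_{j,l}\Pr(b_{jl}>b)-\sum_{j<i}\sum_l\Pr(b_{jl}=b)-\omega_i\sum_l\Pr(b_{il}=b).$$
A unit without a bid has rank $-\infty$.

This is the randomized quantile transform of the aggregate bid distribution. Hence the finite ranks have densities $g_{ik}$ with $\sum_{i,k}g_{ik}=1$ on $[z_0,m]$, where $z_0=m-ED(\rho)\le-cn$. Moreover, $b_{ik}=P(Z_{ik})$ for a nondecreasing left-continuous function $P$, which we set equal to $\rho$ on $[-\infty,z_0]$. Almost surely, the auction serves the submitted units in order of rank. Put
$$g_i=\sum_kg_{ik},\qquad Y_j(z)=\#\{l:Z_{jl}>z\},\qquad N=\sum_jY_j.$$
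On $[z_0,m]$ we have $EN(z)=m-z$. Since nobody overbids, $P(z)\le V(z)$ there.

Let $u_{ik}(v,z)$ be the expectation of the $k$th term of (1) when the unit has value $v$, bids $P(z)$, and is served as if its rank were $z$. Define
$$H_{ik}(z)=\Pr(N_{-i}(z)\le m-k),\qquad Q_{ik}(z)=\Pr(N_{-i}(z)=m-k).$$
Then (1) gives, for $z<z'$,
$$u_{ik}(v,z')-u_{ik}(v,z)=\int_z^{z'}(v-P)\,dH_{ik}-k\int_{[z,z')}Q_{ik}\,dP.\tag{2}$$

A bidder's realized ranks maximize $\sum_ku_{ik}(v_{ik},z_k)$, taken over her submitted units, among all nonincreasing vectors that are constant on blocks. To see this, first truncate each $z_k$ at the largest rank with $P(z)\le v_{ik}$. This preserves the order and, by (2), does not lower the sum. The actual bids $\min\{P(z_k)+\varepsilon,v_{ik}\}$ then earn at least this sum minus $K^2\varepsilon$.

We need a local limit theorem and a coarse bound on bids.

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be independent with values in $\{0,\dots,K\}$. Suppose that the total variation distances between $Y_j$ and $D_j(p^*)$ sum to at most $n^{4/5}$. Then, for every set $J$ of at most two bidders and every integer $a$ with $|a|\le2K$,*
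$$\Pr\Big(\sum_{j\notin J}Y_j=m-a\Big)=(1+o(1))\Pr\Big(\sum_jY_j=m\Big)>0.$$

**Lemma 3.** *There is a constant $A>1$ such that, for $n^{2/3}\le r\le n^{3/4}$: (a) every unit with value at least $V(-r)$ has rank at least $-Ar$; and (b) $P(-r)>V(-Ar)$.*

Proof: See Appendix for both. *Q.E.D.*

Let $|z|\le n^{3/4}$ and $t=V(-An^{3/4})$. By Lemma 3(b), both $Y_j(z)$ and $D_j(p^*)$ are at most $D_j(t)$. Their expected totals differ from $ED(t)$ by $O(n^{3/4})$. Hence Lemma 2 applies to the $Y_j(z)$.

Put $Q(z)=\Pr(N(z)=m)$. Both $H_{ik}$ and $Q$ are polynomials in the Lipschitz functions $\Pr(Z_{jl}\le z)$. Almost everywhere,
$$H_{ik}'=\sum_{j\ne i}\sum_lg_{jl}\Pr(N_{-ij}=m-k-l+1),$$
$$Q'=\sum_{j,l}g_{jl}\big[\Pr(N_{-j}=m-l+1)-\Pr(N_{-j}=m-l)\big].$$
Therefore, for $|z|\le n^{3/4}$,
$$Q_{ik}=(1+o(1))Q,\qquad H'_{ik}=(1+o(1))(1-g_i)Q,\qquad Q'=o(Q).\tag{3}$$
These estimates sharpen Lemma 3.

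**Lemma 4.** *(a) For $|z|\le n^{7/10}$, we have $0\le V(z)-P(z)\le C/n$, and a unit with rank $z$ has a value within $C/n$ of $V(z)$.*

*(b) For $|z|\le2n^{2/3}$, a unit with value at least $V(z)$ has rank at least $z-C$, and a unit with value at most $V(z)$ has rank at most $z+C$.*

Proof: See Appendix. *Q.E.D.*

We now magnify prices by the factor $\Lambda$. The next lemma says that the limiting market has no irregular equilibria with bounded shading.

**Lemma 5.** *Let $\Psi:\mathbb R\to\mathbb R$ be nondecreasing and left-continuous, with $\Psi(y)-y$ bounded. Put $\Phi_\mu(y)=\int_0^y\Psi+\mu\Psi(y)$. For finitely many $\mu>0$, let $\nu_\mu$ be a measure carried by the pairs $(w,y)$ such that $y$ maximizes $wy-\Phi_\mu(y)$. Suppose that the $w$-marginal of $\nu_\mu$ is $\alpha_\mu$ times Lebesgue measure, where $\alpha_\mu>0$ and $\sum\alpha_\mu=1$, and that the $y$-marginals sum to Lebesgue measure. Then $\Psi(y)-y$ is constant.*

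Proof: See Appendix. *Q.E.D.*

**Proposition 1.** *Assume A1–A3. In every equilibrium of the $\mathcal B$-auction, uniformly over units with $v_{ik}\in I$,*
$$b_{ik}=v_{ik}-\frac{\mu_{ik}}{\Lambda}+o(1/n).$$

Proof: Otherwise there is a sequence of markets and equilibria with $n\to\infty$, and in each a realized block, for which $\Lambda(v_{ik}-b_{ik})-\mu_{ik}$ stays away from zero. Write the value of this block as $V(z_n)$, where $|z_n|\le n^{2/3}$. Rescale values, ranks and bids by
$$w=\Lambda(v-V(z_n)),\qquad y=Z-z_n,\qquad\Psi_n(y)=\Lambda(P(z_n+y)-V(z_n)).$$
By Lemma 4 and Helly's theorem, a subsequence of $\Psi_n$ converges to a nondecreasing left-continuous $\Psi$ at its continuity points, and $\Psi(y)-y$ is bounded.

*Step 1: Optimality in the limit.* Suppose that, along a subsequence, realized blocks with midpoint $\mu$ have rescaled values and ranks converging to $(w,y)$. We claim that $y$ maximizes $wy-\Phi_\mu(y)$.

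Pass to a further subsequence on which the owner's block structure is fixed and the rescaled values and ranks of all her blocks converge in $[-\infty,\infty]$. By Lemma 4, a block's rank diverges exactly when its value does, and in the same direction. Thus the blocks $B$ with finite limits $(w_B,y_B)$ can be moved to any fixed nonincreasing vector of rescaled ranks.

By Lemma 4(a), the integral of $g_i$ over a bounded interval of rescaled ranks is $O(1/n)$. So (2) and (3) give, for bounded $w,y,y'$,
$$\frac{\Lambda}{Q(z_n)}\big[u_{ik}(v,z_n+y')-u_{ik}(v,z_n+y)\big]=\int_y^{y'}(w-\Psi_n)-k\big(\Psi_n(y')-\Psi_n(y)\big)+o(1).$$
Left-continuity implies $\liminf\Psi_n(y_n)\ge\Psi(y)$ whenever $y_n\to y$. Hence
$$\sum_B|B|\big(w_By_B-\Phi_{\mu_B}(y_B)\big)$$
is at least its value at any nonincreasing vector of continuity points of $\Psi$. Approximation from the left extends this to all nonincreasing vectors.

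Each function $wy-\Phi_\mu(y)$ is upper semicontinuous and tends to $-\infty$ as $|y|\to\infty$. Its largest maximizer is nondecreasing in $w$ and, since $\Psi$ is nondecreasing, nonincreasing in $\mu$. Earlier blocks have weakly higher values and lower midpoints, so their largest maximizers form a nonincreasing vector. The order constraint therefore costs nothing, and each $y_B$ maximizes its own term. This proves the claim.

*Step 2: Market clearing in the limit.* For each $\mu\in\{1,\frac32,\dots,K\}$, let $\nu_{n,\mu}$ be the expected counting measure of the pairs $(w,y)$ of submitted units with $\mu_{ik}=\mu$. Along a subsequence, the density of its $w$-marginal converges locally uniformly to a constant $\alpha_\mu$, and $\sum\alpha_\mu=1$. The $y$-marginals sum to Lebesgue measure on bounded sets.

By Lemma 4, $|w-y|\le C$ when either coordinate is confined to a bounded set and $n$ is large. Thus a subsequence converges vaguely to measures $\nu_\mu$ with the limiting marginals. By Step 1, these are carried by maximizing pairs. Lemma 5, applied to the $\mu$ with $\alpha_\mu>0$, shows that $\Psi$ is affine with slope one. In particular, $\Psi_n\to\Psi$ locally uniformly.

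Apply Step 1 to a convergent subsequence of the blocks chosen at the start. The first-order condition is $w-\Psi(y)=\mu$. Hence $\Lambda(v_{ik}-b_{ik})\to\mu$, a contradiction. *Q.E.D.*

### *3.2 The surplus loss*

Put $s_{ik}=(\mu_{ik}-\bar\mu)/\Lambda$. Let $x^{\mathcal B}$ allocate the supply to the $m$ highest *handicapped values* $v_{ik}-s_{ik}$, with a bidder's earlier units served first.

**Lemma 6.** *We have $E(x^{\mathcal B}_{ik}-x^*_{ik})=-f^*_{ik}s_{ik}+o(1/n)$ and $L(x^{\mathcal B})=\sigma^2(\mathcal B)/(2\Lambda)+o(1/n)$.*

Proof: See Appendix. *Q.E.D.*

**Proposition 2.** *Assume A1–A3. The allocation $x$ of every equilibrium of the $\mathcal B$-auction satisfies $E\sum_i|x_i-x_i^{\mathcal B}|=o(1)$ and*
$$L(x)=\frac{\sigma^2(\mathcal B)}{2\Lambda}+o(1/n).$$

Proof: Put $\hat v_{ik}=v_{ik}-\mu_{ik}/\Lambda$, and count a missing bid as $-1$. Project $b_{ik}$ and $\hat v_{ik}$ onto $[V(-n^{2/3}/2),V(n^{2/3}/2)]$. By Proposition 1 and Lemma 4, the projections differ by at most $\varepsilon_n/n$ for every unit, where $\varepsilon_n\to0$.

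Outside a negligible event, the $(m-K)$th through $(m+K)$th highest $\hat v$'s lie in $[V(-n^{2/3}/4),V(n^{2/3}/4)]$. We work outside this event. Let $\hat\tau_{ik}$ be the $(m-k+1)$th highest $\hat v$ among $i$'s rivals. It is within $\varepsilon_n/n$ of the corresponding rival bid. Thus $x_{ik}\ne x^{\mathcal B}_{ik}$ requires $|\hat v_{ik}-\hat\tau_{ik}|\le2\varepsilon_n/n$. By independence this has probability at most $C\varepsilon_n/n$, which proves the first assertion.

Both rules allocate $m$ units, and
$$\sum(x^{\mathcal B}_{ik}-x_{ik})\hat v_{ik}\ \ge\ 0\ \ge\ \sum(x^{\mathcal B}_{ik}-x_{ik})b_{ik}.$$
On units where the rules differ, $v_{ik}$, $\hat v_{ik}$ and $b_{ik}$ are within $C/n$ of one another. So the two surpluses differ by at most $(C/n)\sum|x^{\mathcal B}_{ik}-x_{ik}|$, whose expectation is $o(1/n)$. Now apply Lemma 6. *Q.E.D.*

### *3.3 Optimality among uniform price mechanisms*

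A *uniform price mechanism* maps reported values, possibly at random, to quantities $x_i\in[0,q_i]$ with $\sum x_i\le m$ and to a price $p\ge0$. Bidder $i$ pays $px_i$. We require truthful reporting to be a Bayesian equilibrium in which every realized payoff is nonnegative. The rule is otherwise arbitrary. By the revelation principle, every equilibrium of every $\mathcal B$-auction defines such a mechanism.

In this subsection, the handicaps $s_{ik}$ are those for $\mathcal B=\mathcal S$. The next lemma says that all nearly efficient uniform price mechanisms share the same demand reduction, step by step, and the same expected underpricing.

**Lemma 7.** *Fix $M$, and let $t$ be the $m$th highest marginal value. Uniformly over uniform price mechanisms with $L(x)\le M/n$,*
$$\sum_i\ \sum_{\text{steps }S\text{ of }i}\Big|\sum_{k\in S}\big(E(x_{ik}-x^*_{ik})+f^*_{ik}s_{ik}\big)\Big|=o(1),\qquad E(t-p)=\frac{\bar\mu}{\Lambda}+o(1/n).$$

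Proof: See Appendix. *Q.E.D.*

**Proposition 3.** *Assume A1–A3.*

*(a) The infimum of the loss over all uniform price mechanisms is*
$$\frac{\sigma^2(\mathcal S)}{2\Lambda}+o(1/n).$$
*Every equilibrium of the $\mathcal S$-auction, which has one bid per step, attains it up to $o(1/n)$.*

*(b) Any sequence of uniform price mechanisms that attains it up to $o(1/n)$ satisfies $E\sum_i|x_i-x_i^{\mathcal S}|\to0$.*

Proof: Lemma 1 and Proposition 2 give the upper bound. It therefore suffices to consider mechanisms with $L(x)\le M/n$ for a suitable constant $M$.

The handicaps are $O(1/n)$ and constant on steps. So Lemmas 6 and 7 give $\sum s_{ik}E(x_{ik}-x^{\mathcal S}_{ik})=o(1/n)$. Let $\hat t$ be the $m$th highest handicapped value. Then
$$\begin{aligned}L(x)-L(x^{\mathcal S})&=E\sum_{i,k}(x^{\mathcal S}_{ik}-x_{ik})(v_{ik}-s_{ik})+o(1/n)\\&=E\sum_{i,k}|x^{\mathcal S}_{ik}-x_{ik}|\,|v_{ik}-s_{ik}-\hat t|+E\Big[\hat t\Big(m-\sum_ix_i\Big)\Big]+o(1/n).\end{aligned}$$
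Since $\hat t\ge p^*/2$ outside a negligible event, part (a) follows from Lemma 6.

Under the hypothesis of (b), both expectations in the last line are $o(1/n)$. Call the step with handicapped value $\hat t$ marginal. It is almost surely unique. Suppose that a nonmarginal step of bidder $i$ has a handicapped value within $\varepsilon/n$ of $\hat t$. That value is then within $\varepsilon/n$ of the handicapped value of another of her steps, or of one of the $(m-K)$th through $m$th highest handicapped values of her rivals. This has probability at most $C\varepsilon/n$.

Hence the expected sum of $|x_{ik}-x_{ik}^{\mathcal S}|$ over nonmarginal steps is at most $C\varepsilon+o(1)/\varepsilon$. The discrepancy in the total quantity of the marginal step is at most this sum plus the unsold quantity. Let $n\to\infty$ and then $\varepsilon\to0$. *Q.E.D.*

### *3.4 The number of bids*

Draw a unit $(i,k)$ with probability $f^*_{ik}/\Lambda$, and let $|B|$ and $|S|$ be the lengths of its block and its step. Given the block, $k$ is uniform, so $\operatorname{Var}(k)=\sigma^2(\mathcal B)+E(|B|^2-1)/12$. By Propositions 2 and 3, the loss of the $\mathcal B$-auction exceeds the infimum by
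$$\frac{E|S|^2-E|B|^2}{24\Lambda}+o(1/n).$$
Thus every split of a block raises the leading term of the loss.

For flat demands, $\sigma^2(\mathcal S)=\operatorname{Var}(q)/4$, and we obtain the formulas of Section 2. Since $\operatorname{Var}(q)\le E(q^2-1)$, the leading term with a separate bid for each unit is at least $4/3$ of that with a single bid.

**Example 1.** Demands are flat and values are uniform on $[0,1]$. Half of the bidders have $q_i=2$, the others have $q_i=3$, and $m=5n/4$. Then $\Lambda=5n/2$ and $\operatorname{Var}(q)=6/25$. To leading order, single bids near $p^*$ are shaded by $0.6/n$ and $0.8/n$, and the loss is $0.012/n$. With a separate bid for each unit, the loss is $0.112/n$. The single-bid rule removes $25/28$ of this loss, and no uniform price mechanism removes more.

**Example 2.** Each bidder wants two units, her marginal values are the larger and the smaller of two independent uniform draws, and $m=n$. Then $\Lambda=2n$ and $\sigma^2(\mathcal S)=1/4$. The ordinary auction with two bids and a small reserve price loses $(1+o(1))/(16n)$ and is asymptotically optimal. Although the bidders are symmetric, no uniform price mechanism is efficient for large $n$.

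## 4 Conclusion

Under A1–A3, we have determined the leading term of the surplus that a large market must give up in order to charge a single price. The uniform price auction attains this bound in every equilibrium in admissible bids, provided that it allows one bid per step of demand. For flat demands this is the single-bid auction of Yoon (2024). Further bids add an avoidable loss.

The results are asymptotic and do not say how large the market must be. The lower bound uses independent values, a nonnegative price and ex post individual rationality. We have not treated privately known step lengths, bidders who remain large relative to the market, or multiple bids with a zero reserve price.

## Appendix

**Proof of Lemma 1:** The treatment of ties follows the idea of Jackson and Swinkels (2005). Count a missing bid as $-1$. The price is continuous in the bids, and the set of allocations obtainable by breaking ties is upper hemicontinuous. Let $\bar u_i$ and $\underline u_i$ be the largest and smallest payoffs of bidder $i$ over this set, and let $\bar w$ be the largest sum of payoffs. Then $\bar u_i$ and $\bar w$ are upper semicontinuous, and $\underline u_i$ is lower semicontinuous.

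Restrict bidders to admissible bids on a grid that starts at $\rho$. Bayesian games with independent types, bounded payoffs and finitely many actions have equilibria (Milgrom and Weber, 1985). To apply this, let each action be converted into an admissible grid bid. As the mesh tends to zero, take a weak limit of the equilibrium laws of $(v_i,b_i)$. The limit is admissible, since $v_{ik}=\rho$ has probability zero. Expectations below refer to this limit.

Let $\Pi_i$ be the expectation over $v_i$ of the supremum, over admissible bids, of the interim value of $\bar u_i$. Replacing $b_{ik}$ by $\min\{b_{ik}+\varepsilon,v_{ik}\}$ in (1) shows that the supremum is the same for $\underline u_i$. Any deviation can be rounded down to the grid. By lower semicontinuity and Fatou's lemma, the lower limit of $i$'s equilibrium payoffs is therefore at least $\Pi_i$. The upper limit of their sum is at most $E\bar w$. Thus
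$$\sum_i\Pi_i\le E\bar w\le\sum_iE\bar u_i\le\sum_i\Pi_i.$$
So $E\bar u_i=\Pi_i$ for each $i$, and $\bar w=\sum_i\bar u_i$ almost surely.

If tie-breaking affects the allocation, two bidders have a bid equal to the price. Almost surely on this event, the price is one of the countably many atoms of the bid distributions, and no value equals it. Every tied unit is then worth strictly more than the price. No allocation gives all bidders their largest quantities, so $\bar w<\sum_i\bar u_i$. The event is therefore null, and each bidder earns $\Pi_i$. *Q.E.D.*

**Proof of Lemma 2:** The variable $D_j(p^*)$ takes the value zero, and the right endpoint of each step, with probability at least $c$. Hence so do all but $o(n)$ of the $Y_j$, with a smaller $c$.

Tilt the law of each $Y_j$ by the factor $e^{\theta y}$. For $|\theta|\le1$, these lower bounds persist, and the variance of the sum lies between $cn$ and $Cn$. The untilted mean is $m+O(n^{4/5})$, so some $\theta=o(1)$ makes the mean equal to $m$. Let $d^2$ be the resulting variance and $\varphi_j$ the tilted characteristic functions.

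If one of the bidders just described has a step of length $\ell$, then $|\varphi_j(u)|^2\le1-c(1-\cos\ell u)$. By A3, for each $|u|\le\pi$ some frequent length has $1-\cos\ell u\ge cu^2$. Thus $\prod_{j\notin J}|\varphi_j(u)|\le e^{-cnu^2}$ on $[-\pi,\pi]$.

Fourier inversion, the central limit theorem and dominated convergence now show that both events in the lemma have tilted probability $(1+o(1))/(d\sqrt{2\pi})$. Undoing the tilt multiplies their ratio by $e^{\theta a}/\prod_{j\in J}Ee^{\theta Y_j}=1+o(1)$. *Q.E.D.*

**Proof of Lemma 3:** We use two tail bounds. Hoeffding's inequality gives
$$H_{ik}(z)\le e^{-cz^2/n}\qquad\text{for }z_0\le z\le-2K.\tag{4}$$
If $n^{2/3}\le r\le Cn^{3/4}$, $z\ge-r$, and $\Pr(Y_j(z)=0)\ge c$ for all $j$, then
$$H_{ik}(z)\ge e^{-Cr^2/n}.\tag{5}$$
To prove (5), replace each $Y_j(z)$ independently by zero with probability $\theta=3r/(m+r)$. The mean of $N_{-i}(z)$ becomes at most $m-2r$, so the event $N_{-i}(z)\le m-k$ has new probability at least $1/2$. The likelihood ratio has second moment at most $(1+\theta^2/c)^n$. The Cauchy–Schwarz inequality gives (5).

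Fix $t_0\in(\rho,K^{-2})$. Let $n^{2/3}\le r\le2n^{3/4}$ and $\varepsilon=r/(2K^2n)$. We claim that there is a constant $A'\ge1$ with the following property:

*If $t\ge t_0$ and $P(-r)\le t$, then every unit with value at least $t+\varepsilon$ has rank at least $-A'r$.*

Take a block $B$ with such a value and with rank $Z$, and put $H=\sum_{k\in B}H_{ik}$. Suppose that $z>Z$ satisfies $P(z)\le t$ and does not exceed the rank of the preceding block, if there is one. The bidder can move $B$ to any $s\in[Z,z]$. Since $Q_{ik}\le H_{ik}$, optimality and (2) give
$$\varepsilon\,(H(s)-H(Z))\le K\int_{[Z,s)}H\,dP.$$
Gronwall's inequality for Stieltjes measures, together with $r^3\ge n^2$, yields
$$H(Z)\ge e^{-K/\varepsilon}H(z)\ge e^{-Cr^2/n}H(z).\tag{6}$$

For the bidder's first block, take $z=\max\{s\le m:P(s)\le t\}\ge-r$. We have $Y_j(z)=0$ whenever $v_{j1}\le t_0$, so (5) applies. Either $Z\ge z$, or (4)–(6) give $Z\ge-Cr$.

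For a later block, suppose inductively that the preceding rank is at least $-C_1r$, where $C_1\ge1$, and take $z=-C_1r$. In this case $\rho>0$, and $Y_j(z)=0$ whenever $v_{j1}<\rho$. So (5) applies with $C_1r$ in place of $r$, and we obtain $Z\ge-C_2r$. There are at most $K$ blocks, which proves the claim.

Note that $V(z+r)-V(z)\ge r/(K^2n)$. Part (a) follows from the claim with $2r$ in place of $r$ and $t=V(-2r)$.

For (b), suppose that $P(-r)\le V(-(A'+2)r)$. By the claim, every unit with value above $V(-(A'+1)r)$ has rank at least $-A'r$. The expected numbers of these two kinds of units are $m+(A'+1)r$ and $m+A'r$, a contradiction. Take $A=2A'+2$. *Q.E.D.*

**Proof of Lemma 4:** Put $R=n^{3/4}$ and $\gamma=V-P$. Fix $h\ge2K$ such that $\theta=4K^2/h\le(2A)^{-20}$. We first show that a unit with value $v$ and rank $Z\in[-R,R/2]$ satisfies
$$v-P(Z+h)\le\theta\,\big(P(Z+h)-P(Z)\big)\le\theta\,\big(\gamma(Z)+2h/\Lambda\big).\tag{7}$$

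The second inequality follows from $P\le V$. For the first, we may assume $v>P(Z+h)$. Raise the unit's block, and all earlier blocks ranked below $Z+h$, to $Z+h$. All the first integrals in (2) are nonnegative. By (3) and $\int g_i\le K$, the one for our unit is at least $(v-P(Z+h))Q(Z)h/4$. The subtracted terms total at most $K^2Q(Z)(P(Z+h)-P(Z))$. Optimality gives (7).

Let $\Gamma(r)=\sup\{\gamma(z):-r\le z\le R/2\}$. Take $r\ge n^{2/3}$ with $2Ar\le R$, and take $z\in[-r,R/2]$. In expectation, there are more units with value above $V(z-h-1)$ than with rank above $z-h$. So, with positive probability, some unit has $v>V(z-h-1)$ and $Z\le z-h$. By Lemma 3(a), $Z\ge-2Ar$. Since $\gamma(z)\le C/n+v-P(Z+h)$, inequality (7) gives
$$\Gamma(r)\le C/n+\theta\,\Gamma(2Ar).$$

Start from $r=n^{7/10}$ and iterate $j=\lfloor\log n/(20\log(2A))\rfloor$ times. Since $\theta^j\le C/n$ and $\Gamma\le1$, we obtain $\Gamma(n^{7/10})\le C/n$. Then (7) gives $0\le v-P(Z)\le C/n$ whenever $|Z|\le n^{7/10}$. This proves (a).

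For (b), a unit with value at least $V(z)$ has rank at least $-2An^{2/3}\ge-n^{7/10}$ by Lemma 3(a). If its rank is below $z$, part (a) shows that it is at least $z-C$. A unit with value at most $V(z)$ bids at most $V(z)$, and $V(z)<P(z+C)$ by (a). *Q.E.D.*

**Proof of Lemma 5:** Let $\check\Phi_\mu$ be the convex envelope of $\Phi_\mu$ and $\phi_\mu$ its right derivative. The envelope is finite because $\Phi_\mu(y)=y^2/2+O(1+|y|)$. The contact set $T_\mu=\{\Phi_\mu=\check\Phi_\mu\}$ is closed, since $\Phi_\mu$ is lower semicontinuous.

A point $y$ maximizes $wy-\Phi_\mu(y)$ exactly when $y\in T_\mu$ and $w\in\partial\check\Phi_\mu(y)$. Letting $w\to\pm\infty$ shows that $T_\mu$ is unbounded in both directions. It also follows that the $y$-marginal of $\nu_\mu$ gives mass $\alpha_\mu(\phi_\mu(y')-\phi_\mu(y))$ to $(y,y']$. Hence, for some constant $a$,
$$\sum_\mu\alpha_\mu\phi_\mu(y)=y+a.\tag{8}$$
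Each $\phi_\mu$ is nondecreasing, so each is Lipschitz.

If $\mu'<\mu$, then $\Phi_{\mu'}$ is a convex combination of $\Phi_\mu$ and the convex function $\int_0^y\Psi$. Hence $T_\mu\subseteq T_{\mu'}$. The contact set of the smallest $\mu$ thus carries Lebesgue measure, and being closed it equals $\mathbb R$. For this $\mu$, the function $\int_0^y\Psi+\mu\Psi$ has a Lipschitz derivative. Therefore $\Psi$ is continuously differentiable and $\Psi'$ is locally Lipschitz.

Almost everywhere, $\phi_\mu'=\Psi'+\mu\Psi''$ on $T_\mu$ and $\phi'_\mu=0$ off $T_\mu$. Put $\hat\mu=\sum\alpha_\mu\mu$. Differentiating (8) gives
$$1=a_1(y)\Psi'+a_2(y)\Psi'',\qquad 0<a_1\le1,\quad0<a_2\le\hat\mu.$$
Since $\Psi'\ge0$, we have $\Psi''\ge(1-\Psi')/\hat\mu$ almost everywhere on $\{\Psi'<1\}$. If $\Psi'(y_0)<1$, then $\Psi'$ falls at a rate of at least $(1-\Psi'(y_0))/\hat\mu$ as we move left from $y_0$. It would become negative, which is impossible. Thus $\xi(y)=\Psi(y)-y$ is nondecreasing, as well as bounded.

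On the contact set of the largest $\mu$, every $\Phi_\mu$ equals its envelope. Integrating (8), we find on this set
$$\int_0^y\xi+\hat\mu\,(y+\xi(y))=ay+\text{constant}.$$
Divide by $y$ and let $y\to\pm\infty$ in the set. Both limits of $\xi$ equal $a-\hat\mu$, so $\xi$ is constant. *Q.E.D.*

**Proof of Lemma 6:** For $\theta\in[0,1]$, let $x^\theta$ select the $m$ highest of the numbers $v_{ik}-\theta s_{ik}$, and let $D^\theta(t)$ count those above $t$. These numbers are nonincreasing in $k$. For $|J|\le2$ and $|a|\le2K$, the probability $\Pr(D^\theta_{-J}(t)=m-a)$ is negligible for $t\notin I$ and zero for $t\notin[-1,2]$. For $t\in I$, Lemma 2 applies.

On $I$, the density of the $m$th highest number is
$$\sum_{j,l}f_{jl}(t+\theta s_{jl})\Pr(D^\theta_{-j}(t)=m-l)=(1+o(1))\,\Lambda\Pr(D^\theta(t)=m).$$
Its integral over $I$ is $1-o(1)$. Hence
$$\int\Pr(D^\theta_{-J}(t)=m-a)\,dt=\frac{1+o(1)}{\Lambda}.\tag{9}$$

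We have $Ex^\theta_{ik}=\int f_{ik}(v)\Pr(D^\theta_{-i}(v-\theta s_{ik})\le m-k)\,dv$. Differentiating gives
$$\frac{d}{d\theta}Ex^\theta_{ik}=\sum_{j\ne i}\sum_l(s_{jl}-s_{ik})\int f_{ik}(t+\theta s_{ik})f_{jl}(t+\theta s_{jl})\Pr(D^\theta_{-ij}(t)=m-k-l+1)\,dt.$$
By (9) and $\sum f^*_{jl}s_{jl}=0$, this equals $-f^*_{ik}s_{ik}+o(1/n)$. The first assertion follows.

Let $G(\theta)=\sum s_{ik}Ex^\theta_{ik}$. Then $G(\theta)-G(1)=(1-\theta)\sigma^2(\mathcal B)/\Lambda+o(1/n)$. The function $W(\theta)=E\sum x^\theta_{ik}(v_{ik}-\theta s_{ik})$ is convex with subgradient $-G(\theta)$. Therefore
$$L(x^{\mathcal B})=W(0)-W(1)-G(1)=\int_0^1(G(\theta)-G(1))\,d\theta=\frac{\sigma^2(\mathcal B)}{2\Lambda}+o(1/n).$$
*Q.E.D.*

**Proof of Lemma 7:** Constants may depend on $M$. Set $p=0$ when nothing is sold. Individual rationality then gives $p\le1$. Define
$$\delta=t-p\in[-1,1],\qquad\bar\delta=E\delta,\qquad\kappa=1+n|\bar\delta|,\qquad\eta=1/\log n.$$
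Put $\Delta_{ik}=x_{ik}-x^*_{ik}$ and $\Delta_{iS}=\sum_{k\in S}\Delta_{ik}$, and write $v_{iS}$ for the value on step $S$. We have
$$L(x)=\sum_i\ell_i+E\Big[t\Big(m-\sum_ix_i\Big)\Big],\qquad\text{where }\ \ell_i=E\sum_k|\Delta_{ik}|\,|v_{ik}-t|.\tag{10}$$
Thus the numbers $\lambda_i=1/n+n\ell_i$ have a bounded sum.

Let $\tau_{ik}$ be the $(m-k+1)$th highest marginal value of $i$'s rivals. Then $\tau_{i1}\le t\le\tau_{i,K+1}$. By (9), for $k\le K$,
$$e_{ik}:=E(\tau_{i,k+1}-\tau_{ik})=\int\Pr(D_{-i}(u)=m-k)\,du=\frac{1+o(1)}{\Lambda}.$$

*Step 1: Misallocation is rare.* Let $F$ be an event that confines bidder $i$'s step values other than $v_{iS}$ to a set of Lebesgue measure at most $\varepsilon\le1$. The sure event qualifies with $\varepsilon=1$. By independence and A1,
$$\Pr(F,\ |v_{iS}-t|\le a)\le C\varepsilon(a+1/n).$$
The event $|v_{iS}-t|>a$ contributes at most $\ell_i/a$ to $E|\Delta_{iS}|$. Taking $a=1/(n\sqrt\varepsilon)$ gives
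$$E\big[|\Delta_{iS}|\mathbf 1_F\big]\le C\sqrt\varepsilon\,\lambda_i.\tag{11}$$
Since $|t-p^*|\le\eta/2$ outside a negligible event, we also have
$$E\big[|\Delta_{iS}|\mathbf 1\{|v_{iS}-p^*|\ge\eta\}\big]\le\frac{C\lambda_i}{n\eta}.\tag{12}$$

*Step 2: The price rarely exceeds $t$ by much.* Let $a=n^{-2/3}$. Outside a negligible event, at least $cna$ of the values $v_{i1}$ lie in $(t+a/2,t+a)$. This follows from the Chernoff bound applied to a grid of intervals of length $a/8$ near $p^*$.

If $p>t+a$, individual rationality forces these bidders to receive nothing. The realized loss is then at least $cna^2$. Hence $\Pr(\delta<-a)\le C/(na)^2=Cn^{-2/3}$, and so
$$E|\delta|\le|\bar\delta|+Cn^{-2/3}.$$

*Step 3: Individual types have little influence on $\delta$.* This is a version, for a variable of small mean absolute value, of the influence bounds of Mailath and Postlewaite (1990) and Al-Najjar and Smorodinsky (2000). Let $\zeta_i$ be the sign of $E[\delta|v_i]-\bar\delta$, and let $X=\sum_i(\zeta_i-E\zeta_i)$. By Hoeffding's inequality, $\Pr(|X|>\sqrt n\log n)\le2e^{-(\log n)^2/2}$. Therefore
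$$\sum_iE\big|E[\delta|v_i]-\bar\delta\big|=E[\delta X]\le\sqrt n\,(\log n)\,E|\delta|+o(1/n)\le C\kappa\,n^{-1/6}\log n.\tag{13}$$

*Step 4: Payoffs of types far from the margin.* Let $R_i(v_i)$ be bidder $i$'s interim payoff in the mechanism minus her interim payoff in the Vickrey auction, where she pays $\sum_{k\le x_i^*}\tau_{ik}$. By incentive compatibility, each of the two payoffs is a supremum of affine functions with bounded slopes. So $R_i$ is Lipschitz, and the envelope theorem gives
$$\partial R_i/\partial v_{iS}=E[\Delta_{iS}|v_i]\quad\text{almost everywhere.}$$
Since the price is uniform,
$$R_i(v_i)=E\Big[\sum_k\Delta_{ik}(v_{ik}-t)+x_i\delta-\sum_{k\le x_i^*}(t-\tau_{ik})\ \Big|\ v_i\Big].\tag{14}$$

Call a type *remote* if all its values are at least $\eta$ away from $p^*$. Take a remote type, and let $d=D_i(p^*)$. Outside a negligible event concerning the rivals, $x_i^*=d$ and $t=\tau_{i,d+1}$. The last sum in (14) then equals $\sum_{k\le d}k(\tau_{i,k+1}-\tau_{ik})$. Define
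$$r_i(d)=\sum_{k\le d}(\bar\delta-ke_{ik}),\qquad\varepsilon_i=E\big[|R_i(v_i)-r_i(D_i(p^*))|\,\mathbf 1\{v_i\text{ is remote}\}\big].$$

The first sum in (14) contributes at most $\ell_i$ to $\varepsilon_i$. By (12), replacing $x_i\delta$ with $d\delta$ contributes at most $C\lambda_i/(n\eta)$. Replacing $E[\delta|v_i]$ with $\bar\delta$ is controlled by (13). Hence
$$\sum_i\varepsilon_i\le C\kappa\,n^{-1/6}\log n.\tag{15}$$

*Step 5: Integration across the margin.* Fix a step $S=\{d+1,\dots,d'\}$ of bidder $i$. Write her type as $(u,v')$, where $u=v_{iS}$. Let $\Omega$ be the set of $v'$ whose earlier step values are at least $p^*+2\eta$ and whose later step values are at most $p^*-2\eta$. For flat demand, $\Omega$ is a single point of mass one.

Let $\chi(u)$ equal one for $|u-p^*|\le\eta$, equal zero for $|u-p^*|\ge2\eta$, and be linear in between. Compare
$$E\Delta_{iS}=\iint f_i(u,v')\,\partial_uR_i\,du\,dv'\qquad\text{with}\qquad J_{iS}=\int_\Omega\int\chi(u)f_i(p^*,v')\,\partial_uR_i\,du\,dv'.$$
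The second weight is at most $K^2$ times the first. We bound the difference on three regions.

- Where $|u-p^*|\ge\eta$, inequality (12) gives the bound $C\lambda_i/(n\eta)$.
- Where $|u-p^*|<\eta$ and $v'\in\Omega$, the weights differ by at most $K\eta$. So (11) gives the bound $C\eta\lambda_i$.
- Where $|u-p^*|<\eta$ and $v'\notin\Omega$, an adjacent step value is within $2\eta$ of $p^*$. So (11) gives the bound $C\sqrt\eta\,\lambda_i$.

Thus $\sum_{i,S}|E\Delta_{iS}-J_{iS}|=o(1)$.

Now integrate $J_{iS}$ by parts in $u$. For $v'\in\Omega$, the derivative $\chi'$ is nonzero only at remote types, and there $|\chi'|=1/\eta$. Hence
$$J_{iS}=\big(r_i(d')-r_i(d)\big)\int_\Omega f_i(p^*,v')\,dv'+O(\varepsilon_i/\eta).$$
The integral equals $f^*_{ik}+O(\eta)$ for $k\in S$. Its coefficient equals $\sum_{k\in S}(\bar\delta-k/\Lambda)+o(1/n)$, which is $O(\kappa/n)$. Using (15), we conclude that
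$$\sum_{i,S}\Big|E\Delta_{iS}-\sum_{k\in S}f^*_{ik}\Big(\bar\delta-\frac k\Lambda\Big)\Big|=o(1)\,\kappa.\tag{16}$$

Finally, $-\sum_{i,S}E\Delta_{iS}$ is the expected unsold quantity, which is $o(1)$ by (10). So (16) gives $\Lambda\bar\delta-\bar\mu=o(1)(1+n|\bar\delta|)$. It follows that $\kappa$ is bounded and $\bar\delta=\bar\mu/\Lambda+o(1/n)$. Substituting this in (16), and using $\sum_{k\in S}k=\sum_{k\in S}\mu_{ik}$, proves the lemma. *Q.E.D.*
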